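# Entropic Optimal Transport is Ground Cost Adversarial on Minibatches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized optimal transport (OT) is a penalized maximum of unregularized OT over ground costs. In practice ground costs are learnt on minibatches, which bias the OT cost upwards. We ask whether this bias survives the maximization. For entropic regularization, we show that it is exactly zero beyond a finite critical batch size, which is also the size at which the learnt cost becomes separable. Equivalently, two independent samples of that size can be matched so that a random matched pair has exactly the law of the entropic plan. The proof rests on a comparison between batch sizes that holds for all costs and marginals and has the optimal exponent. On the flat torus with regularization $\varepsilon$, the critical size is asymptotic to $1/(3\varepsilon)$ in dimension one and to $\log(1/\varepsilon)/(2\pi\varepsilon)$ in dimension two. In dimension $d\ge3$ it is $(\pi\varepsilon)^{-d/2}$, up to a factor that tends to one exponentially fast in $d$.

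## 1 Introduction

Paty & Cuturi (2020) showed that minimizing a convex functional $F$ over the couplings of $\mu$ and $\nu$ is a game against an adversary who picks the ground cost:

$$
W_F:=\min_{\gamma\in\Pi(\mu,\nu)}F(\gamma)=\sup_{c}\;T_c(\mu,\nu)-F^*(c).\tag{1}
$$

Here $T_c$ is the unregularized OT cost. They also found that for entropic OT the adversary can play a separable cost $\phi(x)+\psi(y)$, which is useless as a dissimilarity. One of their remedies is to make a single cost face many pairs of measures.

The most common supply of such pairs is a stream of minibatches, as in the adversarial training of generative models (Genevay et al., 2018; Salimans et al., 2018). Averaging over the stream replaces $T_c$ in (1) by the expected cost of matching two samples of size $n$. Does the adversary learn anything from this sampling noise, or can (1) survive unchanged?

**Minibatch OT.** For a fixed cost, the averaged minibatch plan was introduced by Fatras et al. (2020). Boïté et al. (2026) and Jeon (2026) give its convergence rates in the semidiscrete case. The former note that its blur differs from the entropic one, and leave a precise description open. Sample complexity bounds for regularized OT (Genevay et al., 2019; González-Sanz et al., 2026) correspond to an adversary who chooses $c$ after seeing the batch. All these results bound an error that decays with $n$. We ask when an error vanishes.

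**Random matching.** The mean cost of matching uniform samples in the plane has a logarithmic correction (Ajtai et al., 1984). Its constant was predicted by Caracciolo et al. (2014) and proved by Ambrosio et al. (2019) for the quadratic cost. Armegioiu et al. (2026) recently obtained it for all powers $q\ge1$ on the torus. Sub-Gaussian bounds (Talagrand & Yukich, 1993) and Gaussian fluctuations (Goldman & Huesmann, 2022) are known for the displacement. Our question asks for a matching with a prescribed displacement law at finite $n$, hence for a bound on every continuous cost at once, with no error term. To our knowledge this threshold has not been studied.

**Contributions.**

1. We identify the batch size from which (1) is exact, and show that the entropic adversary prefers non-separable costs precisely below it (§3.1).
2. We bound this size by a comparison theorem that needs no geometry or regularity (§3.2 and §3.3).
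3. We deduce that it is always finite for entropic OT, and show that it is infinite for sparse plans (§4).
4. We find its order on the torus in every dimension, with the sharp constant for $d=1$, $d=2$ and $d\to\infty$ (§5).

## 2 Background and Notations

Let $\mathcal X$ be a compact metric space, $\mu,\nu$ two probability measures on it, and $\Pi=\Pi(\mu,\nu)$ the set of their couplings. Costs are continuous functions on $\mathcal X^2$, and $T_c(\mu,\nu)=\min_{\gamma\in\Pi}\int c\,d\gamma$. For $\gamma\in\Pi$, let $\|\gamma\|_\infty$ be the essential supremum of its density with respect to $\mu\otimes\nu$, or $+\infty$ if it has no density.

**Regularized OT.** The functional $F$ is convex and weak-$*$ lower semicontinuous on signed measures, and finite somewhere on $\Pi$. Its conjugate is $F^*(c)=\sup_\gamma\int c\,d\gamma-F(\gamma)$. Entropic OT minimizes $\int c_0\,d\gamma+\varepsilon\,\mathrm{KL}(\gamma\|\mu\otimes\nu)$ and corresponds to

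$$
F^*(c)=\varepsilon\int\big(e^{(c-c_0)/\varepsilon}-1\big)\,d\mu\otimes\nu .
$$

Its unique solution $\gamma_\varepsilon$ has density $e^{(\phi\oplus\psi-c_0)/\varepsilon}$, where $\phi,\psi$ are continuous and $(\phi\oplus\psi)(x,y)=\phi(x)+\psi(y)$ (see Nutz, 2022). The separable cost $\phi\oplus\psi$ attains the supremum in (1).

**Minibatches.** Let $X_1,\dots,X_n\sim\mu$ and $Y_1,\dots,Y_n\sim\nu$ be independent, with empirical measures $\mu_n,\nu_n$. We write $T_c^n=\mathbb E\,T_c(\mu_n,\nu_n)$.

**Specific notations.** We denote by $g_t$ the density of $\mathcal N(0,tI_d)$, and by $C$ a universal constant that may change from line to line.

## 3 Minibatch Adversarial Optimal Transport

### 3.1 Definition

**Definition 1.** The *minibatch adversarial value* is

$$
W_F^n=\sup_c\;T_c^n-F^*(c).
$$

Let $\Pi_n$ be the set of couplings $\mathbb E\big[\frac1n\sum_{ij}P_{ij}\,\delta_{(X_i,Y_j)}\big]$, where $P$ is a random doubly stochastic matrix that may depend on the samples. The *critical batch size* of $\gamma\in\Pi$ is

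$$
n_\star(\gamma)=\inf\{n:\gamma\in\Pi_n\}.
$$

By Birkhoff's theorem, $\gamma\in\Pi_n$ means that the samples admit a randomized perfect matching in which a uniformly chosen pair has law $\gamma$. Auction theory calls such objects reduced forms (Border, 1991), and the following dual description is the usual one.

**Lemma 1.** *The set $\Pi_n$ is convex and weakly compact, and $T_c^n=\min_{\gamma\in\Pi_n}\int c\,d\gamma$. Hence*

$$
\gamma\in\Pi_n\iff T_c^n\le\int c\,d\gamma\ \text{ for every cost }c.\tag{2}
$$

*Moreover $\Pi_1=\{\mu\otimes\nu\}$, $\Pi_n\subset\Pi_{n+1}$ and $n_\star(\gamma)\ge\|\gamma\|_\infty$.*

*Proof.* By conditioning, $P$ can be taken to be a function of the samples. Such functions form a convex weak-$*$ compact subset of $L^\infty$, and $\Pi_n$ is a continuous linear image of it. Choosing an optimal permutation for each sample gives the formula for $T_c^n$, and Hahn–Banach gives (2).

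The pair $(\mu_{n+1},\nu_{n+1})$ is the average of its leave-one-out versions and $T_c$ is jointly convex, so $T_c^{n+1}\le T_c^n$. This gives the inclusion. Finally, $P_{ij}\le1$ gives $\gamma\le n\,\mu\otimes\nu$ on $\Pi_n$. ∎

**Proposition 1.** *We have $W_F^n=\min_{\Pi_n}F$. If $F$ has a unique minimizer $\gamma$ over $\Pi$, then $W_F^n=W_F$ if and only if $n\ge n_\star(\gamma)$.*

*In the entropic case, $\phi\oplus\psi$ is the only optimal cost when $n\ge n_\star(\gamma_\varepsilon)$, up to $\mu\otimes\nu$-null sets. No separable cost is optimal when $n<n_\star(\gamma_\varepsilon)$.*

*Proof.* Apply Sion's theorem to $\int c\,d\gamma-F^*(c)$ on $\Pi_n\times\operatorname{dom}F^*$ and use $F^{**}=F$, as Paty & Cuturi (2020) do on $\Pi$. This proves the first two claims.

A separable cost satisfies $T_c^n=T_c(\mu,\nu)$, so the best separable cost earns exactly $W_F$. Uniqueness follows from the concavity of $c\mapsto T_c^n$ and the strict convexity of the exponential. ∎

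### 3.2 Comparing Batch Sizes

Condition (2) leaves no room for error, so a matching whose law only approximates $\gamma$ does not verify it. Our main result shows that it is enough to realize a part of $\gamma$. The remainder can be any measure with bounded density.

**Theorem 1.** *Let $\gamma\in\Pi$, $\gamma_0\in\Pi_m$ and $\theta\in(0,1]$. If $\gamma\ge\theta\gamma_0$, then*

$$
n_\star(\gamma)\le\frac{m+2+(1+1/m)\|\gamma\|_\infty}{\theta^2}.
$$

Its dual form says that, whatever the cost, the excess of minibatch OT over a coupling with bounded density contracts at least at the rate of the central limit theorem.

**Proposition 2.** *Let $c$ be a cost and $\gamma_1\in\Pi$, with $L=\|\gamma_1\|_\infty<\infty$. Put $e_n=T_c^n-\int c\,d\gamma_1$. For $N>m\ge1$ and $L'=(1+1/m)L$,*

$$
e_N\le\sqrt{\frac{2m+4+L'}{2N+2+L'}}\;e_m.\tag{3}
$$

*Proof of Theorem 1.* We may assume $\theta<1$ and $\|\gamma\|_\infty<\infty$. Take $\gamma_1=(\gamma-\theta\gamma_0)/(1-\theta)$, so that $L\le\|\gamma\|_\infty/(1-\theta)$. Let $N$ be the integer part of the claimed bound. Then

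$$
\theta^2(2N+2)\ge2m+4+2(1+1/m)\|\gamma\|_\infty\ge2m+4+(1-\theta^2)L',
$$

so the square root in (3) is at most $\theta$. Thus $e_N\le\theta e_m$, by (3) if $e_m\ge0$ and by monotonicity otherwise. For every $c$, this gives

$$
T_c^N\le\theta T_c^m+(1-\theta)\int c\,d\gamma_1\le\int c\,d\gamma .
$$

We conclude by (2). ∎

### 3.3 Proof of the Contraction Inequality

For two lists of points $S,U$ of equal length, let $M(S;U)$ be the minimal total cost of a perfect matching. We write $+$ and $-$ for inserting and deleting entries. The only structure we need is a classical exchange property of assignments (Shapley, 1962), in the form used for valuated matroids (Dress & Wenzel, 1992).

**Lemma 2.** *Let $|S|=|V|+1$, and define*

$$
u_x(y,y')=M(S+x;V+y+y')-M(S;V+y)-M(S;V+y').
$$

*Then $u_x(y,y')\ge\min\{u_x(y,y''),u_x(y',y'')\}$. In particular, $u_x(y,y)\ge u_x(y,y'')$.*

*Proof.* Treat all entries as distinct vertices. Color an optimal matching of $(S+x;V+y+y')$ red, and one of $(S;V+y'')$ blue. The alternating path starting at $y''$ enters sources by blue edges, so it ends at $y$ or at $y'$.

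Swap the colors along this path, which preserves the total cost. If it ends at $y'$, we obtain matchings of $(S+x;V+y+y'')$ and $(S;V+y')$, whence $u_x(y,y')\ge u_x(y,y'')$. The other case is symmetric. ∎

*Proof of Proposition 2.* For $n\ge2$, write $M_n=nT_c^n$ and $b_n=n(e_{n-1}-e_n)\ge0$. Let $M_1=T_c^1$.

*Step 1: duplicating a point costs at most $b_n$.* Let $\sigma$ be an optimal matching of two samples $X,Y$ of size $n$. For all $i,k$,

$$
M(X-X_i+X_k;Y)\le c(X_k,Y_{\sigma(k)})+M(X-X_i;Y-Y_{\sigma(k)}).
$$

Average over the $n^2$ pairs $(i,k)$ and take expectations. The right side becomes $M_n/n+M_{n-1}$. Separating the terms $i=k$ on the left gives

$$
\mathbb E\,M(X-X_2+X_1;Y)-M_n\le\tfrac n{n-1}M_{n-1}-M_n=b_n.\tag{4}
$$

The same bound holds when a target is duplicated.

*Step 2: planting a pair.* Draw independently a list $S$ of $n-1$ points from $\mu$, two points $x,x'\sim\mu$, and a list $U=(Y_1,\dots,Y_{n+1})$ from $\nu$. Let $\rho$ be the density of $\gamma_1$, and put

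$$
\rho_j=\rho(x,Y_j),\qquad a_j=M(S+x;U-Y_j)-M(S+x';U-Y_j).
$$

Since $\rho$ integrates to one in each variable,

$$
\mathbb E[\rho_1a_1]=\mathbb Ea_1=0,\qquad \mathbb E[\rho_1M(S+x';U-Y_2)]=M_n .
$$

Matching $x$ with $Y_1$ gives $\mathbb E[\rho_1M(S+x;U-Y_2)]\le\int c\,d\gamma_1+M_{n-1}$. Therefore

$$
I:=\mathbb E[\rho_1(a_1-a_2)_+]\ge M_n-M_{n-1}-\int c\,d\gamma_1=e_n-\tfrac{n-1}nb_n.\tag{5}
$$

*Step 3: bounding $I$.* For $t\in\mathbb R$, let

$$
p(t)=\frac1n\sum_j\rho_j\mathbf 1\{a_j>t\},\qquad q(t)=\frac1{n+1}\sum_k\mathbf 1\{a_k\le t\}.
$$

By exchangeability $I=\mathbb E\int pq\,dt$, so Cauchy–Schwarz gives

$$
I^2\le\Big(\mathbb E\int\mathbf 1\{p>0\}\,q\,dt\Big)\Big(\mathbb E\int p^2q\,dt\Big).\tag{6}
$$

The first factor is at most $\mathbb E[\max_ja_j-a_1]=\mathbb E\max_ja_j$. The last claim of Lemma 2, with sources and targets exchanged, gives for every $j$

$$
a_j\le M(S+x+x;U)-M(S+x+x';U).
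$$

By (4), the first factor is at most $b_{n+1}$.

Expanding the square bounds the second factor by

$$
\tfrac LnI+\tfrac{n-1}n\,\mathbb E\big[\rho_1\rho_2(\min\{a_1,a_2\}-a_3)_+\big].\tag{7}
$$

Take $V=U-Y_1-Y_2-Y_3$ in Lemma 2, and write $u_{ij}=u_x(Y_i,Y_j)$ and $u'_{ij}=u_{x'}(Y_i,Y_j)$. For $\{i,j,k\}=\{1,2,3\}$ we have $a_k=u_{ij}-u'_{ij}$. Hence

$$
\min\{a_1,a_2\}-a_3\le\big(\min\{u_{13},u_{23}\}-u_{12}\big)+\big(u'_{12}-\min\{u'_{13},u'_{23}\}\big).
$$

By Lemma 2, the first bracket is nonpositive, $u'_{23}\ge\min\{u'_{12},u'_{13}\}$, and $u'_{11}\ge\max\{u'_{12},u'_{13}\}$. It follows that

$$
(\min\{a_1,a_2\}-a_3)_+\le(u'_{12}-u'_{13})_+\le u'_{11}-u'_{13}.
$$

The right side involves neither $Y_2$ nor $x$, so integrating first in $Y_2$ and then in $x$ removes the weight $\rho_1\rho_2$. In $\mathbb E[u'_{11}-u'_{13}]$ the matchings of size $n-1$ cancel, and what remains is the cost of duplicating a target. By (4), the expectation in (7) is at most $b_n$.

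Now (6) reads $I^2\le b_{n+1}\big(\frac LnI+\frac{n-1}nb_n\big)$. This implies

$$
I\le\tfrac Lnb_{n+1}+\sqrt{\tfrac{n-1}nb_nb_{n+1}}\le\big(\tfrac12+\tfrac Ln\big)b_{n+1}+\tfrac{n-1}{2n}b_n .
$$

Put $\alpha_n=\frac32(n-1)$ and $\beta_n=\frac{n+1}2+L'$. Together with (5), we obtain for $n>m$

$$
e_n\le\alpha_n(e_{n-1}-e_n)+\beta_n(e_n-e_{n+1}).\tag{8}
$$

*Step 4: summation.* If $e_N\le0$, then (3) follows from $e_N\le e_m$. Otherwise set $z_n=\log(e_{n-1}/e_n)\ge0$ for $m<n\le N$. For $m<n<N$, dividing (8) by $e_n$ gives

$$
1\le\alpha_n(e^{z_n}-1)+\beta_nz_{n+1}.
$$

If $(\alpha_n+1)z_n\le1$, then $e^{z_n}-1\le z_n/(1-z_n)\le(1+1/\alpha_n)z_n$. Since $\alpha_n+1\le\frac32n$, we have in all cases

$$
1\le\tfrac32n\,z_n+\beta_nz_{n+1}.
$$

Divide by $2n+2+L'$ and sum over $m<n<N$. The total coefficient of each $z_n$ is at most $(\frac32n+\beta_{n-1})/(2n+L')=1$. Hence

$$
\log\frac{e_m}{e_N}\ge\sum_{n=m+1}^{N-1}\frac1{2n+2+L'}\ge\frac12\log\frac{2N+2+L'}{2m+4+L'}.\qquad∎
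$$

## 4 Examples

**Example 1 (Entropic Regularization).** *If the density of $\gamma\in\Pi$ lies in $[a,b]$ with $a>0$, then $n_\star(\gamma)\le(2b+3)/a^2$. In particular, for all $\mu,\nu,c_0$, entropic OT satisfies $W_F^n=W_F$ as soon as*

$$
n\ge5\,e^{6\Delta/\varepsilon},\qquad\Delta=\max c_0-\min c_0 .
$$

*Proof.* Use Theorem 1 with $m=1$, $\gamma_0=\mu\otimes\nu$ and $\theta=a$. For the entropic density $\rho$, the products $\rho(x,y)\rho(x',y')$ and $\rho(x,y')\rho(x',y)$ differ by a factor of at most $e^{2\Delta/\varepsilon}$. Integrating in $x',y'$ gives $e^{-2\Delta/\varepsilon}\le\rho\le e^{2\Delta/\varepsilon}$. ∎

The next example shows that an exponential dependence on $1/\varepsilon$ does occur, and that Theorem 1 is sharp up to a universal factor.

**Example 2 (Clusters).** *Let $\mu=\nu$ be uniform on $k\ge2$ points, $c_0=\mathbf 1\{x\ne y\}$ and $\theta=k/(e^{1/\varepsilon}+k-1)$. As $\varepsilon\to0$,*

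$$
(1-o(1))\frac{k-1}{\pi\theta^2}\le n_\star(\gamma_\varepsilon)\le\frac{2k+3}{\theta^2}.
$$

*Proof.* The density of $\gamma_\varepsilon$ lies in $[\theta,k]$, which gives the upper bound. It equals $\theta$ off the diagonal, so (2) requires $T^n_{c_0}\le\theta$. Here $T_{c_0}^n$ is the mean total variation distance between $\mu_n$ and $\nu_n$. It is positive, and asymptotic to $\sqrt{(k-1)/(\pi n)}$ by the central limit theorem. ∎

**Example 3 (Sparse Regularization).** *If $\gamma(A\times B)=0$ and $\mu(A)\nu(B)>0$, then $n_\star(\gamma)=\infty$. Thus quadratically regularized OT is biased at every batch size whenever its plan has smaller support than $\mu\otimes\nu$.*

*Proof.* With probability $(\mu(A)\nu(B))^n>0$, all sources fall in $A$ and all targets in $B$. Every element of $\Pi_n$ therefore charges $A\times B$. ∎

## 5 The Critical Batch Size on the Torus

Let $\mu=\nu$ be the uniform measure on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and $c_0$ the squared distance. This is a null model for metric learning: all batches come from one population, so any non-separable cost is learnt from noise.

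**Theorem 2.** *As $\varepsilon\to0$,*

$$
n_\star(\gamma_\varepsilon)\sim\frac1{3\varepsilon}\quad(d=1),\qquad\qquad n_\star(\gamma_\varepsilon)\sim\frac{\log(1/\varepsilon)}{2\pi\varepsilon}\quad(d=2),
$$

*and for each $d\ge3$,*

$$
1\le(\pi\varepsilon)^{d/2}\,n_\star(\gamma_\varepsilon)\le1+Ce^{-d/C}+o(1).
$$

The density of $\gamma_\varepsilon$ is $e^{-c_0/\varepsilon}/Z_\varepsilon$, where $Z_\varepsilon\le(\pi\varepsilon)^{d/2}$ and $Z_\varepsilon\sim(\pi\varepsilon)^{d/2}$. In high dimension, the threshold is therefore set by the peak density $\|\gamma_\varepsilon\|_\infty$.

For $d\le2$ it is set by the mean matching cost. Put $\sigma_n^2=1/(6n)$ if $d=1$, and $\sigma_n^2=\log n/(4\pi n)$ if $d=2$. Then

$$
T_{c_0}^n\sim d\,\sigma_n^2.\tag{9}
$$

For $d=2$ this is Theorem 1.1 of Ambrosio et al. (2019). For $d=1$ it is also known (Caracciolo & Sicuro, 2014), and §A.1 includes a proof. Theorem 2 thus says that, among all the inequalities (2), the one for $c_0$ is asymptotically decisive. In other words, a matching can have *exactly* the Gaussian law $\gamma_\varepsilon$ while its mean quadratic cost is $1+o(1)$ times the optimum.

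To apply Theorem 1, we need a matching whose law is dominated by a multiple of $\gamma_\varepsilon$. Call a random vector $D\in\mathbb R^d$ an *$m$-displacement* if $D\equiv Y-X$ modulo $\mathbb Z^d$ for some pair $(X,Y)$ whose law is in $\Pi_m$.

**Lemma 3.** *Fix $A\ge1$ and $\delta\in(0,1)$, and let $m=m(\varepsilon)\to\infty$. Suppose that for all small $\varepsilon$ there are an $m$-displacement $D$ and an independent random vector $G$ such that $D+G$ has density at most $A\,g_{(1-\delta)\varepsilon/2}$. Then*

$$
n_\star(\gamma_\varepsilon)\le(1+o(1))\,A^2(1-\delta)^{-d}\big(m+(\pi\varepsilon)^{-d/2}\big).
$$

*Proof.* Take a matching that realizes $D$. Add an independent copy of $G$ to each target, then translate all points by one independent uniform vector. The points are still independent and uniform. Keeping the matching, we obtain a translation invariant $\gamma_0\in\Pi_m$ with displacement $D+G$.

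For $z\in[-\frac12,\frac12]^d$ and $k\in\mathbb Z^d$, we have $|z+k|\ge\max\{|z|,|k|/2\}$. Hence

$$
\sum_kg_{(1-\delta)\varepsilon/2}(z+k)\le(1-\delta)^{-d/2}g_{\varepsilon/2}(z)\sum_ke^{-\delta|k|^2/(4\varepsilon)}.
$$

So $\gamma_0\le(1+o(1))A(1-\delta)^{-d/2}\gamma_\varepsilon$, and Theorem 1 applies. ∎

The next two propositions supply the displacements. They are proved in the appendix.

**Proposition 3.** *For $d\in\{1,2\}$, there are $m$-displacements $D_m$ such that $D_m/\sigma_m$ converges in law to $\mathcal N(0,I_d)$ and*

$$
\limsup_{m\to\infty}\;\mathbb E\exp\Big(\frac{\lambda|D_m|^2}{2\sigma_m^2}\Big)<\infty\quad\text{for every }\lambda\in(0,1).\tag{10}
$$

**Proposition 4.** *For $d\ge3$ and $0<\delta\le1/100$, the hypothesis of Lemma 3 holds with*

$$
A=(1-e^{-d/400})^{-2}e^{Cd\delta},\qquad m\le Cd^2\delta^{-2}\,1.1^{-d/2}\,(\pi\varepsilon)^{-d/2}.
$$

*Proof of Theorem 2.* Write $n_\star=n_\star(\gamma_\varepsilon)$. Lemma 1 gives $n_\star\ge(\pi\varepsilon)^{-d/2}$. For $d\le2$, (2) also gives $T^{n_\star}_{c_0}\le\int c_0\,d\gamma_\varepsilon\sim d\varepsilon/2$, and (9) yields the stated lower bounds.

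For $d\ge3$, the upper bound follows from Lemma 3 and Proposition 4 with $\delta=1.1^{-d/8}/100$.

For $d\le2$, fix $\delta\in(0,1)$ and let $h_m(z)=\mathbb E\,g_\delta(z-D_m/\sigma_m)$. These densities are uniformly Lipschitz, so they converge locally uniformly to $g_{1+\delta}$. The inequality

$$
\frac{|z|^2}{1+2\delta}\le\frac{|z-w|^2}\delta+\frac{|w|^2}{1+\delta}
$$

and (10) give $h_m\le C_\delta\,g_{1+2\delta}$ for large $m$. Use the convergence on a large ball and this bound outside it. For large $m$, we get $h_m\le(1+3\delta)^{d/2}g_{1+3\delta}$ everywhere.

Let $m\ge3$ be the least integer with $(1+3\delta)\sigma_m^2\le(1-\delta)\varepsilon/2$. The ratio of the two sides tends to one, so Lemma 3 applies with $G\sim\mathcal N(0,\delta\sigma_m^2I_d)$ and $A=(1+4\delta)^{d/2}$. Moreover $\varepsilon^{-d/2}=o(m)$, and $m$ is asymptotic to $\frac{1+3\delta}{1-\delta}$ times the claimed value. Let $\delta\to0$. ∎

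## 6 Conclusion

The adversarial formulation of entropic OT holds exactly on minibatches from a finite size on, and the adversary turns sampling noise into a non-separable cost precisely below that size. Regularizers with sparse plans have no such threshold.

These statements concern the expected minibatch objective, and the matchings are obtained by duality. An efficient algorithm producing them would turn independent samples into exact draws from $\gamma_\varepsilon$ without discarding a point. We also leave open the exact constant for fixed $d\ge3$, and the asymptotics for smooth non-uniform marginals.

## A Proofs

### A.1 Proof for Proposition 3 in Dimension One

Writing $\{\cdot\}$ for the fractional part, define

$$
\xi_i=X_i+\frac1m\sum_{k\ne i}\Big(\{X_k-X_i\}-\frac12\Big)\pmod 1.
$$

When we pass from $X_i$ to the next sample point, at distance $h$ in the positive direction, the sum changes by $1-mh$. So $\xi_i$ increases by $1/m$, and the $\xi_i$ form a regular grid. Define $\xi'_j$ from the $Y_j$ in the same way, and match $i$ with $j$ when $\xi'_j-\xi_i\in[-\frac1{2m},\frac1{2m})$.

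A random matched pair has the law of $(X_1,Y_1)$ conditioned on this event for $i=j=1$. Before conditioning, $\xi_1$, $\xi_1'$ and the variables $\{X_k-X_1\}$, $\{Y_k-Y_1\}$, $k\ge2$, are independent and uniform. The displacement $D_m$ is therefore a sum of $2m-1$ independent uniform variables on $[-\frac1{2m},\frac1{2m}]$.

The central limit theorem gives the convergence. From $\sinh(s)/s\le e^{s^2/6}$ we get $\mathbb Ee^{sD_m}\le e^{s^2\sigma_m^2/2}$. Integrating against a Gaussian in $s$ bounds the expectation in (10) by $(1-\lambda)^{-1/2}$. ∎

*Proof of (9) for $d=1$.* Let $W^2=T_{c_0}(\mu_n,\nu_n)$. The construction above gives $\mathbb E[nW^2]\le1/6$. Let $\Delta_l$ be the optimal displacement of $X_l$, and put $s_k=\int e^{2\pi\mathrm ikx}\,d(\nu_n-\mu_n)$. Taylor's formula gives

$$
\frac{s_k}{2\pi\mathrm ik}=\frac1n\sum_l\Delta_le^{2\pi\mathrm ikX_l}+O(|k|W^2).
$$

Finitely many characters are asymptotically orthonormal in $L^2(\mu_n)$. Bessel's inequality then gives, for fixed $K$,

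$$
nW^2\ge\sum_{0<|k|\le K}\frac{n|s_k|^2}{(2\pi k)^2}-o_{\mathbb P}(1).
$$

The sum converges in law to a variable with mean $\sum_{0<|k|\le K}2/(2\pi k)^2$. This mean tends to $1/6$ as $K\to\infty$, and Fatou's lemma concludes. ∎

### A.2 A Dyadic Lemma

We use the norm $\|B\|_\psi=\inf\{r:\mathbb Ee^{|B|^2/r^2}\le2\}$. A tail bound $\mathbb P(|B|>z)\le3e^{-z^2/r^2}$ for all $z>0$ implies $\|B\|_\psi\le Cr$.

Let $u,v$ be probability measures on $\mathbb T^d$ that depend on the samples. A *transport* from $u$ to $v$ is a pair $(\Xi,B)\in\mathbb T^d\times\mathbb R^d$ such that, given the samples, $\Xi\sim u$ and $\Xi+B\sim v$. Its *size* is $\|B\|_\psi$, taken over all the randomness. Transports can be reversed and glued, and size is subadditive under gluing. A transport from $\mu_m$ to $\nu_m$ gives an $m$-displacement.

Following Ajtai et al. (1984), we halve the torus along the coordinates in cyclic order. Level $j$ consists of $2^j$ congruent boxes, with sides at most $2^{-\lfloor j/d\rfloor}$.

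**Lemma 4.** *Let $\kappa$ be a probability density on $\mathbb T^d$ bounded by $K$, or the Dirac mass at $0$ with $K=\infty$. Let $u_j$ be the level-$j$ histogram density of $\mu_m*\kappa$. If $\tau_j:=\min\{2^{j+1},K\}/m\le1$, there is a transport from $u_j$ to $u_{j+1}$ of size at most $C2^{-j/d}\sqrt{\tau_j}$.*

*Proof.* Let $w_1,w_2$ be the values of $u_{j+1}$ on the two halves of a level-$j$ box. Each has mean one and is a sum of independent variables in $[0,\tau_j]$. Thus $\mathbb Ew_i^2\le2$, and Chernoff's bound gives

$$
\mathbb P(|w_i-1|>z)\le2e^{-z^2/(3\tau_j)}\qquad(0<z\le1).\tag{11}
$$

Let $\zeta=|w_1-w_2|/(w_1+w_2)\le1$, with $0/0=0$. Monotone rearrangement along the halved coordinate moves the points of this box by at most $2^{-j/d}\zeta$. Also $\zeta\le\max_i|w_i-1|$. By Cauchy–Schwarz, the transported point lies in a box with $\zeta>z$ with probability

$$
\mathbb E\big[\tfrac{w_1+w_2}2\mathbf 1\{\zeta>z\}\big]\le3e^{-z^2/(6\tau_j)}.\qquad∎
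$$

### A.3 Proof for Proposition 3 in Dimension Two

We use the Poisson equation and the Dacorogna–Moser interpolation, as Ambrosio et al. (2019) do. Since (10) does not allow us to discard rare samples, we let the resolution depend on the samples. Write $\sigma=\sigma_m$, and let $m$ be large.

*Step 1: small scales.* Let $u_j,v_j$ be the histogram densities of $\mu_m,\nu_m$. Put $\eta=(\log m)^{-1/4}$ and $j_0=\lfloor\log_2(m/\log^2m)\rfloor$. Call level $j$ *good* if $|u_j-1|\le\eta$ and $|v_j-1|\le\eta$ everywhere. Level $0$ is good, and so is every level coarser than a good one. Let $J$ be the finest good level not exceeding $j_0$.

For $j\le j_0$ we have $\eta^2m2^{-j}\ge(\log m)^{3/2}$. So (11) and a union bound give

$$
\mathbb P(J\le j)\le\exp(-\eta^2m2^{-j}/8)\qquad(j<j_0).\tag{12}
$$

We transport $\mu_m$ to $u_J$ in three moves.

- Go to level $\lfloor\log_2m\rfloor$ inside its boxes. This has size $O(m^{-1/2})$.
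- Go to level $j_0$ by Lemma 4. This has size $O(m^{-1/2}\log\log m)$.
- If $J<j_0$, go to level $J$ inside its boxes, which have diameter at most $C2^{-J/2}$. By (12), this has size $O(\eta^{-1}m^{-1/2})$.

The total size is $o(\sigma)$. The same holds for $\nu_m$ and $v_J$.

*Step 2: the flux.* Let $\Gamma$ be minus the gradient of the Green function of $\mathbb T^2$. Its divergence is the Dirac mass at $0$ minus $1$, and $\Gamma(z)-z/(2\pi|z|^2)$ is smooth on $[-\frac12,\frac12]^2$. Set $\xi=\Gamma*(u_J-v_J)$, so that $\operatorname{div}\xi=u_J-v_J$.

Fix $x$. For $R\ge\sigma$, let $\Gamma_R=\Gamma\mathbf 1\{|z|\ge R\}$, and let $k$ be the level-$j$ box average of $\Gamma_R(x-\cdot)$. On the event $\{J=j\}$, the vector $\xi(x)$ differs by at most $C\eta R$ from

$$
\xi_{j,R}:=\Gamma_R*(u_j-v_j)(x)=\frac1m\sum_i\big(k(X_i)-k(Y_i)\big).
$$

The summands are independent, centered and bounded by $C/(mR)$. In any unit direction $e$, the variance is at most

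$$
\frac2m\int(e\cdot\Gamma_\sigma)^2=\frac2m\Big(\frac{\log(1/\sigma)}{4\pi}+O(1)\Big)=(1+o(1))\sigma^2.\tag{13}
$$

Apply Bernstein's inequality on a fine finite net of directions, and note that $1/m=o(\sigma^2)$. For each $\lambda\in(0,1)$ and large $m$, uniformly in $x$, $j$ and $R\ge\sigma$,

$$
\mathbb P(J=j,\ |\xi(x)|>R)\le C_\lambda e^{-\lambda R^2/(2\sigma^2)}.
$$

This probability is also at most $\mathbb P(J=j)$, and $\sum_j\mathbb P(J=j)^{1-\lambda}\le1+o(1)$ by (12). Taking a weighted geometric mean of the two bounds and summing over $j$ gives

$$
\mathbb P(|\xi(x)|>R)\le C'_\lambda e^{-\lambda^2R^2/(2\sigma^2)}.\tag{14}
$$

Now take $j=j_0$ and $R=\sigma$. The boxes have diameter $r\asymp m^{-1/2}\log m$. Those within distance $r$ of $x$ contribute $O(\log(r/\sigma))=O(\log\log m)$ to $\|k-\Gamma_\sigma(x-\cdot)\|_2^2$. The others contribute $O(1)$, because $|\nabla\Gamma(z)|\le C|z|^{-2}$. Since $\int k=0$, the bound (13) is asymptotically attained in every direction.

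The summands are $o(\sigma)$ and $\mathbb P(J=j_0)\to1$. By Lindeberg's theorem, $\xi(x)/\sigma$ converges in law to $\mathcal N(0,I_2)$.

*Step 3: the flow.* The densities $f_s=(1-s)u_J+sv_J$ take values in $[1-\eta,1+\eta]$ and solve the continuity equation with the bounded velocity $\xi/f_s$. By the superposition principle, such a solution is the family of time marginals of a random integral curve (Ambrosio et al., 2008, Theorem 8.2.1, applied to $\mathbb T^2\subset\mathbb R^4$). Given the samples, we thus have a random path with $Z_s\sim f_s$ and $\dot Z_s=\xi(Z_s)/f_s(Z_s)$.

Let $H=\int_0^1\dot Z_s\,ds$, and let $V$ be the velocity at an independent uniform time. Gluing with Step 1 gives an $m$-displacement $D_m=H+B$ with $\|B\|_\psi=o(\sigma)$.

Since $|f_s-1|\le\eta$, Step 2 shows that $V/\sigma$ converges in law to $\mathcal N(0,I_2)$, and (14) shows that $V$ satisfies (10). Then $H$ satisfies (10) by Jensen's inequality, and $D_m$ does by Hölder's.

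Finally, $\mathbb E|V|^2\sim2\sigma^2$ by uniform integrability. On the other hand, $\mathbb E|D_m|^2\ge T_{c_0}^m$ and (9) give $\mathbb E|H|^2\ge(2-o(1))\sigma^2$. As $H$ is the conditional mean of $V$ given the path,

$$
\mathbb E|V-H|^2=\mathbb E|V|^2-\mathbb E|H|^2=o(\sigma^2).
$$

So $D_m/\sigma$ has the same limit as $V/\sigma$. ∎

### A.4 Proof for Proposition 4

The idea is that in high dimension, most of a Gaussian's mass lies where its density is far below the peak. Put $t=\varepsilon/2$ and $A_0=(1-e^{-d/400})^{-1}\le C$.

*Step 1: smoothing one sample.* Let $Z$ have law $\mathcal N(0,0.45\,tI_d)$ conditioned on $|Z|^2\ge0.9\cdot0.45\,td$. Since $\mathbb P(\chi_d^2<0.9d)\le e^{-d/400}$, its density is at most $A_0g_{0.45t}$, and is bounded by $A_0(0.45e^{0.9})^{-d/2}(2\pi t)^{-d/2}$. As $0.45e^{0.9}>1.1$, for small $\varepsilon$ the periodization $\kappa$ of this density is bounded by

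$$
K=A_0\,1.1^{-d/2}(2\pi t)^{-d/2}.
$$

For $m\ge K$, glue the transports of Lemma 4 over all $j\ge0$. The displacements are summable and $u_j\to\mu_m*\kappa$ weakly. We obtain a transport from $\mu_m*\kappa$ to the uniform measure, of size at most

$$
C\sum_{j\ge0}2^{-j/d}\sqrt{\frac{\min\{2^{j+1},K\}}m}\le Cd\,K^{-1/d}\sqrt{\frac Km}\le Cd\sqrt{\frac{tK}m}.
$$

The first inequality uses $\frac12-\frac1d\ge\frac16$. Choose $m=\lceil Cd^2K/\delta^2\rceil$, with $C$ large enough that this size is at most $\delta\sqrt t/8$.

We now have a triple $(X,Z,B)$ with $\|B\|_\psi\le\delta\sqrt t/8$ such that, given the sample, $X\sim\mu_m$ and $\Xi=X+Z+B$ is uniform. Translate the sample, $X$ and $\Xi$ by one independent uniform vector. Then $\Xi$ is independent of $(Z,B)$, and is still independent of the sample.

*Step 2: gluing two samples.* Take a second copy $(Y,Z',B')$ with its own sample and the same $\Xi$, conditionally independent of the first copy given $\Xi$. Each sample is then independent of the whole other copy, and $Z$ is independent of $Z'$. So $D=W+\bar B$ is an $m$-displacement, where

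- $W=Z-Z'$ has density at most $A_0^2\,g_{0.9t}$;
- $\bar B=B-B'$ satisfies $\|\bar B\|_\psi^2\le\delta^2t/16$.

*Step 3: the density bound.* Let $p=1+\delta$, $p'=p/\delta$, $s_1=(1-\delta)t/p$ and $s=s_1-0.9t$. Then $s\ge0.08t$. Take $G\sim\mathcal N(0,sI_d)$. By $|a-b|^2\ge|a|^2/p-|b|^2/\delta$ and Hölder's inequality, the density of $D+G$ at $z$ is at most

$$
(2\pi s)^{-d/2}\Big(\mathbb Ee^{-|z-W|^2/(2s)}\Big)^{1/p}\Big(\mathbb Ee^{p'|\bar B|^2/(2s\delta)}\Big)^{1/p'}.
$$

The first expectation is at most $A_0^2(s/s_1)^{d/2}e^{-|z|^2/(2s_1)}$. The second is at most $2$, because $p'/(2s\delta)\le16/(\delta^2t)$. The density is therefore at most

$$
2^\delta A_0^2\,p^{d/2}(s_1/s)^{d/(2p')}g_{ps_1}(z)\le A_0^2\,e^{Cd\delta}\,g_{(1-\delta)\varepsilon/2}(z).\qquad∎
$$
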